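# On the Cage-Effect in the Shuffled Cyclic Monte Carlo Method

Claude

*Autonomous unpublished manuscript*

Mezei conjectured that the cage-effect in single-particle Monte Carlo weakens from the random to the shuffled cyclic to the cyclic selection of particles. The first comparison is proved, in non-strict form, for consecutive perturbations when the single-particle transition operators have spectrum at least −1/3, and for successive accepted moves when their spectrum is nonnegative. For any potential, the former case covers the Metropolis method with displacements uniform in a cube, and the latter covers Gaussian displacements. Neither bound can be lowered among rules obeying detailed balance. The second comparison is shown to be false.

## 1. INTRODUCTION

In a dense fluid a move of a particle tends to be undone by its next move. Mezei [1], who introduced the shuffled cyclic method (a new random permutation in every cycle), measured this cage-effect by the angle $\gamma$ between successive moves. He proposed that

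$$\langle\cos\gamma\rangle(\text{random})<\langle\cos\gamma\rangle(\text{shuffled cyclic})<\langle\cos\gamma\rangle(\text{cyclic}).\tag{1}$$

The evidence was a Lennard–Jones simulation and a model in which the cage is one neighbour that stays in place with probability $r$ at each attempt. The model cage survives with the probabilities $1/(2-r)$, $(1+r)^2/4$ and $r$. These numbers are scalar versions of three operators that carry the actual cage from one perturbation to the next. The present paper asks whether their ordering remains true for the operators, which do not commute.

Earlier comparisons of selection methods concern variances and convergence rates. Andrieu [2] showed that for two reversible updates cycling gives no larger asymptotic variance than random selection. Gaitonde and Mossel [3] compared the spectral gaps of Gibbs scans up to polynomial factors. The noncommutative arithmetic–geometric mean inequality proposed by Recht and Ré [4] for shuffled products is false [5, 6], and Liu [7] showed that its general validity requires the $n$ factors to lie within order $n^{-1/2}$ of the identity.

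The closest result in form is due to Li and Sun [8], who improved on Sun, Luo and Ye [9]. In the notation of Section 2, they bound the mean of $T^*T$ by $I-H(I+2H)^{-1}$, where $T$ is one shuffled cycle of Gauss–Seidel projections. The question raised by (1) involves incomplete cycles and updates that are not projections, and it allows no loss of a constant factor. I know of no earlier proof or disproof of either half of (1).

Section 2 expresses the cage-effect through operators. Section 3 proves the two comparisons with the random method, and Section 4 gives the counterexamples. Section 5 discusses what remains open.

As in [1], a perturbation is an attempt and a move is an accepted attempt. All averages are taken in equilibrium. Inequalities between self-adjoint operators are meant as quadratic forms.

## 2. THE CAGE-EFFECT IN THE THREE METHODS

Let $\pi$ be the distribution of the configuration $\mathbf X$ of $N$ particles, not necessarily identical. A perturbation of particle $j$ either displaces it by some $\delta\ne0$ or is rejected. We assume detailed balance: a move and its reverse, with displacement $-\delta$, are equally frequent in equilibrium. The transition operator $P_j$ is then a self-adjoint contraction on $L^2(\pi)$. Put $A_j=I-P_j$.

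Given a set of particles, assign to each an independent uniform time in $[0,1]$. Let $S(t)$ be the expected time-ordered product of the $P_j$ whose times are at most $t$. Then

$$S(t)=\sum_w\frac{(-t)^{|w|}}{|w|!}A_{w_1}\cdots A_{w_{|w|}},\qquad \bar S=\int_0^1S(t)\,dt,\qquad H=\sum_jA_j .\tag{2}$$

Here and below $w$ runs over words without repeated letters. Reversing the words shows that $S(t)$ is self-adjoint.

Fix a particle $i$ and form (2) from the other particles. Between consecutive perturbations of $i$ the system evolves by

$$K=\begin{cases}(I+H)^{-1}&\text{for random},\\ \bar S^{\,2}&\text{for shuffled cyclic},\\ P_{i+1}\cdots P_NP_1\cdots P_{i-1}&\text{for cyclic}.\end{cases}\tag{3}$$

The first line sums a geometric series. In the second, the remainder of one cycle and the beginning of the next are independent, and each contributes $\bar S$. With a single $P_j=r$, (3) gives Mezei's three numbers.

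Let $\hat\delta$ be the direction of the displacement of $i$, set to zero on rejection, and let $\phi(\mathbf X)$ be its mean given the old configuration. By detailed balance its mean given the new configuration is $-\phi$. Let $R(\mathbf X)$ be the rejection probability of $i$ and $\alpha>0$ its acceptance rate.

For an operator $W$, let $S_W$ be the operator $S(1)$ of all $N$ particles with $P_i$ replaced by $W$. Define

$$C_l(W)=\begin{cases}\langle\phi,K(WK)^{l-1}\phi\rangle&\text{for random and cyclic},\\ \langle\bar S\phi,S_W^{\,l-1}\bar S\phi\rangle&\text{for shuffled cyclic},\end{cases}\tag{4}$$

summed over Cartesian components. Write $\langle\cos\gamma\rangle_1$ for the mean scalar product of $\hat\delta$ at two consecutive perturbations. Successive moves are separated by $l-1$ rejections for some $l\ge1$, so

$$\langle\cos\gamma\rangle_1=-\langle\phi,K\phi\rangle,\qquad \langle\cos\gamma\rangle=-\frac1\alpha\sum_{l\ge1}C_l(R).\tag{5}$$

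The series converges absolutely, since its terms are integrals of a bounded quantity over disjoint events. The two averages coincide for rules that never reject.

If $\phi$ is formed from $\delta$ itself, assumed square integrable, then $-C_l(P_i)$ is the covariance of displacements $l$ perturbations apart. In $d$ dimensions the self-diffusion constant is $D=\lim_{n}\mathrm E|\delta_1+\dots+\delta_n|^2/(2dn)$, the sum running over $n$ perturbations of $i$.

The following lemma locates the usual rules. It uses the level-set argument of Rudolf and Ullrich [10].

**LEMMA.** *If the Metropolis method uses a symmetric displacement law whose Fourier transform is at least $-\kappa$, with $\kappa\ge0$, then $P_j\ge-\kappa I$ for every potential.*

*Proof.* Write $\pi$ also for the density, and put $f_s=f\mathbf 1_{\pi>s}$. For the old and proposed configurations $\mathbf X,\mathbf X'$,

$$\min(\pi(\mathbf X),\pi(\mathbf X'))\,(f(\mathbf X)-f(\mathbf X'))^2\le\int_0^\infty(f_s(\mathbf X)-f_s(\mathbf X'))^2ds .$$

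Integrating and using Plancherel's theorem gives $\langle f,A_jf\rangle\le(1+\kappa)\iint f_s^2\,d\mathbf X\,ds=(1+\kappa)\langle f,f\rangle$. ∎

Gaussian displacements thus give $P_j\ge0$, as does the heat-bath rule, for which $P_j$ is a projection. For displacements uniform in a cube or a ball, each one-dimensional marginal is symmetric and unimodal, hence a mixture of uniform laws on symmetric intervals. Since $\sin s/s>-0.22$, these rules have $P_j\ge-0.22\,I$.

## 3. COMPARISON WITH THE RANDOM METHOD

### 3.1. A Hierarchy of Equations

Both proofs use an exact hierarchy of the BBGKY kind, estimated with multipliers in the manner of [11]. Let $0\le A_j\le aI$ be finitely many operators on a real Hilbert space with norm $|\cdot|$. Put

$$B_j=A_j^{1/2},\qquad By=\sum_jB_jy_j,\qquad G=B^*B,$$

so that $H=BB^*$. Then $S(t)=I-BQ(t)B^*$, where $Q(t)$ is the self-adjoint block matrix

$$Q(t)_{jl}=\sum_{w=j\ldots l}\frac{(-1)^{|w|-1}t^{|w|}}{|w|!}G_{w_1w_2}\cdots G_{w_{|w|-1}w_{|w|}} .\tag{6}$$

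A one-letter word contributes $tI$. For projections, $Q(1)$ is the mean inverse triangular matrix studied in [9].

Fix $b=(b_j)$. For a set $J$ of indices let

$$u_J(t)=(-1)^{|J|}\sum_{w\supseteq J,\ n=|w|\ge1}\frac{(-t)^n}{n!}A_{w_1}\cdots A_{w_{n-1}}B_{w_n}b_{w_n}.$$

For $j\notin J$ put

$$p_{J,j}=B_ju_J+\mathbf 1_{J=\emptyset}\,b_j,\qquad m_{J,j}=B_ju_{J\cup j},\qquad x_{J,j}=p_{J,j}+m_{J,j}.$$

In $u_J+u_{J\cup j}$ only the words avoiding $j$ survive. Separating the first letter of each word therefore gives

$$u_J'=\sum_{j\in J}B_jx_{J\setminus j,\,j}-\sum_{j\notin J}B_jx_{J,j}.\tag{7}$$

Let $u_k,p_k,m_k,x_k$ collect the entries with $|J|=k$. They are polynomials in $t$ of order $O(t^k)$ at zero, and they vanish for large $k$. Moreover,

$$u_k(0)=0,\qquad |m_{k-1}|^2\le ak|u_k|^2,\qquad \int_0^tx_0=Q(t)b,\qquad u_0=-BQ(t)b .$$

From now on $\int$ and a bar both denote integration over $[0,1]$. We write $(x,x')=\int\langle x,x'\rangle$, $\|x\|^2=(x,x)$ and $y(t)=\int_0^tx$.

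Let $\chi_k$ be a linear operation acting on the time variable only, and put $E_k=(p_k,\chi_kx_k)$. Applying $\chi_k$ to (7) and pairing with $u_k$ gives

$$(m_{k-1},\chi_kx_{k-1})=(u_k,\chi_ku_k')+E_k\qquad(k\ge1).\tag{8}$$

Suppose that $(u_k,\chi_ku_k')=\tau_k|u_k(1)|^2+\int\beta_k|u_k|^2$ with $\beta_k>0$. Substitute $p_{k-1}=x_{k-1}-m_{k-1}$ in $E_{k-1}$, use (8), and minimize pointwise over $m_{k-1}$. With $x=x_{k-1}$, we obtain

$$E_{k-1}-E_k-\tau_k|u_k(1)|^2\ge(x,\chi_{k-1}x)-\int\frac{ak}{4\beta_k}\,|\chi_{k-1}x+\chi_kx|^2 .\tag{9}$$

If $\chi_k$ is multiplication by a function $\omega_k$, then $\tau_k=\omega_k(1)/2$ and $\beta_k=-\omega_k'/2$. The singularities of the multipliers used below are harmless because $u_k,x_k=O(t^k)$.

### 3.2. Consecutive Perturbations

**THEOREM 1.** *If $P_j\ge-\frac13I$ for all $j\ne i$, then*

$$\bar S^{\,2}\le(I+H)^{-1}.\tag{10}$$

*Consequently $\langle\cos\gamma\rangle_1(\text{random})\le\langle\cos\gamma\rangle_1(\text{shuffled cyclic})\le0$.*

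*Proof.* The consequence follows from (3) and (5). Inequality (10) says that $\bar S(I+H)^{1/2}$ is a contraction. Taking adjoints, we must show that

$$|f|^2-|g|^2-\langle g,Hg\rangle\ge0\qquad\text{for }g=\bar Sf.\tag{11}$$

Take $a=4/3$ and $b=B^*f$, so that $p_0=B^*S(t)f$. For a function $x$ write $e=y/t$ and $h=x-e=te'$. Choose

$$\chi_0x=\tfrac23(1+2t)x+\tfrac23y-2\bar x+\tfrac83\bar y,\qquad \chi_1x=(1-t)\left(e+\tfrac23h\right),$$

and for $k\ge2$ let $\chi_k$ be multiplication by $\omega_k=(1-t)^k/(2t^{k-1})$.

(a) For $k\ge3$ we have $\omega_{k-1}+\omega_k=\omega_{k-1}/t$ and $\beta_k=\omega_{k-1}(k-1+t)/(2t^2)$. The right side of (9) is

$$\int\omega_{k-1}\Big[1-\frac{2k}{3(k-1+t)}\Big]|x|^2\ge0 .$$

Hence $E_2\ge E_3\ge\dots\ge0$.

(b) For $k=2$ we have $\beta_2=(1-t^2)/(4t^2)$ and

$$t(\chi_1x+\chi_2x)=\tfrac12(1-t)\big[(1+t)e+(1+t/3)h\big].$$

The right side of (9) is the integral of

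$$(1-t)\Big[\frac{2t(3-t)}{27(1+t)}|h|^2+\frac{3-4t}9\langle e,h\rangle+\frac{1-2t}3|e|^2\Big].$$

Add the derivative of $t(1-t)(5t-6)|e|^2/36$, which has integral zero, and use $(3-t)/(1+t)\ge3/(1+2t)$. The result is at least

$$\frac{2t(1-t)}{9(1+2t)}|h|^2-\frac{t(1-t)}6\langle e,h\rangle+\frac{6-14t+9t^2}{36}|e|^2 .$$

This form is nonnegative, because

$$8(6-14t+9t^2)-9t(1-t)(1+2t)=2t(3t-2)^2+(87t^2-129t+48)$$

and the last quadratic has no real root. Thus $E_1\ge0$.

Integration by parts gives $(u_1,\chi_1u_1')=\int|u_1|^2/(3t)$. Writing $x,m$ for $x_0,m_0$ in the rest of the proof, we get from (8)

$$2(m,\chi_1x)\ge\int\frac{|m|^2}{2t}.\tag{12}$$

(c) Put $v=f-S(t)f=By$. Integration by parts gives

$$\int\chi_0v'=2\bar v,\qquad (v,\chi_0v')=|v(1)-\bar v|^2+\tfrac53|\bar v|^2 .$$

Since $g=f-\bar v$,

$$(x-m,\chi_0x)=(f-v,\chi_0v')\le2\langle f,\bar v\rangle-|\bar v|^2=|f|^2-|g|^2 .$$

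Also $\langle g,Hg\rangle=|\bar x-\bar m|^2$. Together with (12), this shows that the left side of (11) is at least

$$(x,\chi_0x)-|\bar x|^2-(m,\Xi)+\int\frac{|m-2t\bar m|^2}{2t},$$

where

$$\Xi=\chi_0x+2\chi_1x-2\bar x=2x+\tfrac23e-4\bar x+\tfrac83\bar y .$$

From $\int tx=\bar x-\bar y$ and $\int te=\bar y$ we find $\int t\,\Xi=0$. We may therefore replace $m$ by $m-2t\bar m$ in $(m,\Xi)$, and the last two terms are at least $-\frac12\int t|\Xi|^2$. Next,

$$(x,\chi_0x)=\tfrac23\int(1+2t)|x|^2-\tfrac53|\bar x|^2+\tfrac83\langle\bar x,\bar y\rangle,$$

$$\tfrac12\int t|\Xi|^2=2\int t|x|^2+\tfrac23|\bar x|^2+\tfrac29\int t|e|^2-\big|2\bar x-\tfrac43\bar y\big|^2,$$

$$\int(1-t)|x|^2=\int(1-t)|h|^2+\int t|e|^2 .$$

Combining these, the left side of (11) is at least

$$\tfrac23\int(1-t)|h|^2+\tfrac49\int t\,|e-2\bar y|^2+\tfrac23|\bar x-2\bar y|^2\ge0 .\qquad∎$$

### 3.3. Successive Moves

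Theorem 1 does not by itself control the later terms of (5). The particles preceding $i$ in a cycle are the complement of those following it, so $S_W$ is not $\bar SW\bar S$. A stronger hypothesis is needed.

**THEOREM 2.** *If $P_j\ge0$ for all $j$, then*

$$\langle\cos\gamma\rangle(\text{random})\le\langle\cos\gamma\rangle(\text{shuffled cyclic}).$$

*If the displacements are square integrable, then also $D(\text{random})\le D(\text{shuffled cyclic})$.*

*Proof.* We first show that for any operators $0\le A_j\le I$,

$$\langle b,Q(1)b\rangle\ge\inf_v|b-B^*v|^2 .\tag{13}$$

Replace each $A_j$ by $A_j/2$, so that $a=1/2$, and put $q(t)=\langle b,Q(t)b\rangle$ for the new operators. By (6) the left side of (13) is $q(2)/2$. Since $\bar p_0=b+B^*\bar u_0$, it suffices to prove $q(2)/2\ge|\bar p_0|^2$.

By (7), both partial derivatives of

$$q(s)+q(t)-\sum_k(-1)^k\langle u_k(s),u_k(t)\rangle$$

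equal $\sum_k(-1)^k\langle x_k(s),x_k(t)\rangle$. The expression thus depends only on $s+t$, and it equals $q(s+t)$. Taking $s=t=1$ and using $(p_0,x_0)=q(1)-\frac12|u_0(1)|^2$, we get

$$\tfrac12q(2)\ge(p_0,x_0)+\tfrac12|u_1(1)|^2-\tfrac12\sum_{k\ge2}|u_k(1)|^2 .\tag{14}$$

Now choose

$$\chi_1x=\frac{1+t}2x+y+\frac{1-3t}2\bar x,\qquad\chi_2x=\frac{x+y}t,$$

and for $k\ge3$ let $\chi_k$ be multiplication by $\omega_k=(2-t)^{k-2}/t^{k-1}$. Then $\tau_k=1/2$ for all $k\ge2$. We check that the right side of (9) is always nonnegative.

(a) For $k\ge4$ we have $\beta_k=\omega_{k-1}(2k-2-t)/(2t^2)$, and the right side is $\int\omega_{k-1}[1-k/(2k-2-t)]\,|x|^2\ge0$.

(b) For $k=3$ we have $\beta_3\ge3/(2t^3)$, and the right side is at least

$$\int\Big[\frac{\langle x,x+y\rangle}t-\frac{|2x+ty|^2}{4t}\Big]=\int\Big(\frac1{2t^2}-\frac t4\Big)|y|^2\ge0 .$$

(c) For $k=2$ we have $\beta_2=(1+2t)/(2t^2)$. Write $\xi=x-\bar x$ and $\eta=\int_0^t\xi$, so that $\eta(0)=\eta(1)=0$. Then $\chi_1x=\bar x+\zeta$ with $\zeta=\frac12(1+t)\xi+\eta$, and

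$$t(\chi_1x+\chi_2x)=(1+2t)\bar x+t\zeta+\xi+\eta .$$

The terms quadratic in $\bar x$ cancel. The terms linear in $\bar x$ have the coefficient $\int[(1-t)\zeta-\eta]=0$. After an integration by parts there remains

$$\int\Big[\frac{2t+\frac14t^2(1-t)(3+t)}{2(1+2t)}|\xi|^2-\frac{3+4t+3t^2}{4(1+2t)^2}|\eta|^2\Big].$$

This is nonnegative, since $(1-t)(3+4t+3t^2)\le4$ and

$$\int\Big[\frac{t\,|\xi|^2}{1+2t}-\frac{|\eta|^2}{(1-t)(1+2t)^2}\Big]=\int\frac t{1+2t}\Big|\xi+\frac\eta{1-t}\Big|^2 .$$

Summing (9) over $k$ now gives $E_1\ge\frac12\sum_{k\ge2}|u_k(1)|^2$.

Write $p,m,x$ for $p_0,m_0,x_0$. Since $\int(1-3t)^2=1$,

$$(u_1,\chi_1u_1')+\tfrac12|u_1(1)|^2=|u_1(1)|^2+\tfrac34\|u_1\|^2+\tfrac12\Big\langle u_1(1),\int(1-3t)u_1\Big\rangle\ge\tfrac{11}{16}\|u_1\|^2\ge\tfrac{11}8\|m\|^2 .$$

We have $\chi_1=I-L$, where $Lx=\frac12(1-t)\xi-\eta$. Hence (8) and (14) give

$$\tfrac12q(2)\ge\|p\|^2+\tfrac38\|m\|^2+(m,Lp)+(m,Lm).$$

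Because $|\eta(t)|\le\frac12\|\xi\|$, we have $\|Lp\|\le\|p-\bar p\|$, and so

$$(m,Lp)\ge-\|p-\bar p\|^2-\tfrac14\|m\|^2 .$$

With $\xi=m-\bar m$, we also have

$$(m,Lm)=\tfrac12\int(1-t)\big(|\xi|^2-\langle\bar m,\xi\rangle\big)\ge-\tfrac1{16}\|m\|^2 .$$

Thus $q(2)/2\ge|\bar p|^2+\frac1{16}\|m\|^2$, which proves (13).

Return to the particle system, and let $0\le W\le zI$ with $z<1$. Apply (13) to all $N$ particles, with $A_i$ replaced by $I-W$; the symbols $H$ and $\bar S$ continue to refer to the particles $j\ne i$. Take $b=b^0-B^*f$, where the only nonzero entry of $b^0$ is $b_i^0=B_i^{-1}\phi$. By (6), $Q(1)_{ii}=I$ and the $i$th entry of $Q(1)B^*f$ is $B_i\bar Sf$. Therefore (13) reads

$$|b^0|^2-2\langle\bar S\phi,f\rangle+\langle f,(I-S_W)f\rangle\ge|b^0|^2-\langle\phi,(I+H-W)^{-1}\phi\rangle .$$

Minimizing over $f$ gives

$$\langle\bar S\phi,(I-S_W)^{-1}\bar S\phi\rangle\le\langle\phi,(I+H-W)^{-1}\phi\rangle .\tag{15}$$

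The two sides are $\sum_lC_l(W)$ for the shuffled cyclic and the random method. Taking $W=zR$ and letting $z\uparrow1$ proves the first assertion, by (5).

For both methods, (4) and the spectral theorem give $C_l(P_i)=\int s^{l-1}d\nu(s)$ with a positive measure $\nu$ on $[-1,1]$. Hence

$$2dD=\mathrm E|\delta|^2-2\int\frac{d\nu(s)}{1-s}=\mathrm E|\delta|^2-2\lim_{z\uparrow1}\sum_lC_l(zP_i).$$

The second assertion follows from (15) with $W=zP_i$. ∎

## 4. THE LIMITS OF THE COMPARISON

This section gives two constructions. The first shows that the spectral bounds in Section 3 are exact for the two cosines. The second concerns the cyclic method.

### 4.1. Harmonic Systems

**THEOREM 3.** *For every $\kappa>1/3$ there is a system obeying detailed balance, with all $P_j\ge-\kappa I$, in which some particle has*

$$\langle\cos\gamma\rangle_1(\text{random})>\langle\cos\gamma\rangle_1(\text{shuffled cyclic}).$$

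*For every $\kappa>0$ there is such a system in which this inequality holds for $\langle\cos\gamma\rangle$.*

*Proof.* We may assume $\kappa<1$. Suppose that one of the two comparisons held for all systems with $P_j\ge-\kappa I$.

Given such a system and a function $|\psi(\mathbf X)|\le1$, adjoin a particle $i$ on a ring with two sites $s=\pm1$, independent of $\mathbf X$ in equilibrium. It rejects with a constant probability $r\in[\frac12,1)$. Otherwise it changes site, going clockwise with probability $(1+s\psi)/2$. Detailed balance holds, $P_i\ge0$, and $\phi=(1-r)s\psi$.

Multiples of these $\psi$ are dense in $L^2(\pi)$. By (5), the comparison for $\langle\cos\gamma\rangle_1$ would imply (11). The comparison for $\langle\cos\gamma\rangle$ would imply

$$\bar S(I-rS(1))^{-1}\bar S\le((1-r)I+H)^{-1}.$$

Taking adjoints as in Theorem 1 and letting $r\uparrow1$, this gives $\bar SH\bar S\le I-S(1)$.

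Let $G$ be a positive definite block matrix with $G_{jj}<(1+\kappa)I$, and give the particles the energy $\frac12\langle\mathbf X,G\mathbf X\rangle$ at unit temperature. Displace particle $j$ by $-(G\mathbf X)_j$ plus centered Gaussian noise of covariance $2I-G_{jj}$. This is a rule of the over-relaxation type [12]. With the other particles fixed it is a reversible Gaussian autoregression. Its eigenvalues are products of powers of those of $I-G_{jj}$, so $P_j\ge-\kappa I$.

For $f=\langle c,\mathbf X\rangle$ we have $|f|^2=\langle c,G^{-1}c\rangle$ and $\langle f,Hf\rangle=|c|^2$. The function $S(t)f$ has the coefficient vector $c-GQ(t)c$, with $Q$ given by (6). The two operator inequalities therefore imply, respectively,

$$|c-G\bar Qc|^2\le2\langle c,\bar Qc\rangle,\qquad |c-G\bar Qc|^2\le\langle c,Q(1)c\rangle .$$

By continuity these extend to singular $G\ge0$. If $Gc=0$, they give

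$$|c|^2+|G\bar Qc|^2\le2\langle c,\bar Qc\rangle,\tag{16}$$

$$|c|^2\le\langle c,Q(1)c\rangle .\tag{17}$$

We violate each with a Gram matrix $G$ having $n$ blocks. The vectors $\mathbf e$ below are orthonormal. Each block contains one starred vector, the starred vectors sum to zero, and $c$ is their indicator. Thus $Gc=0$ and $|c|^2=n$.

(a) Let $4/3<a<1+\kappa$, and let block $j$ consist of

$$g_{j*}=\varepsilon\Big(\mathbf e_j-\frac1n\sum_{k=1}^n\mathbf e_k\Big),\qquad g_j=\sqrt a\,\mathbf e_j+\sqrt{\lambda/n}\;\mathbf e_0 .$$

The diagonal blocks have norm at most $a+\lambda/n+\varepsilon^2$. Every off-diagonal block is $\Gamma/n$, where

$$\Gamma=\begin{pmatrix}-\varepsilon^2&-\varepsilon\sqrt a\\-\varepsilon\sqrt a&\lambda\end{pmatrix}.$$

On vectors with equal blocks, $G$ acts as $\mathrm{diag}(0,a+\lambda)$ and $Q'(t)$ acts as $(I-t\Gamma/n)^{n-1}$. The latter tends to $\exp(-t\Gamma)$ as $n\to\infty$. Up to $O(\varepsilon^3)$, the first column of this exponential is

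$$\big(1+\varepsilon^2(t+O(1/\lambda)),\ \ \varepsilon\sqrt a\,(1-e^{-\lambda t})/\lambda\big).$$

Since $\bar Q=\int(1-t)Q'$, the right side of (16) minus the left, divided by $n$, tends to

$$\varepsilon^2\big(\tfrac13-\tfrac a4+O(1/\lambda)\big)+O(\varepsilon^3).$$

Choosing $\lambda$ large, then $\varepsilon$ small, then $n$ large contradicts (16).

(b) Let $1<a<1+\kappa$ and $\mathbf e_{jl}=\mathbf e_{lj}$. Let block $j$ consist of

$$g_{j|l}=\sqrt a\,\mathbf e_{jl}+\sqrt{\lambda/n}\;\mathbf e_l\quad(l\ne j),\qquad g_{j*}=\varepsilon\Big(v_j-\frac1n\sum_kv_k\Big),$$

where $v_j=\sum_{k\ne j}g_{k|j}$. The diagonal blocks have norm tending to $a+\lambda/n$ as $\varepsilon\to0$.

Put $\lambda_1=\lambda+a$ and $\lambda_2=\lambda+2a$. Up to corrections $O(1/n)$ in these two constants, the nonzero inner products between different blocks are

$$\langle g_{j|l},g_{k|l}\rangle=\lambda/n,\qquad\langle g_{j|l},g_{l|j}\rangle=a,$$

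$$\langle g_{j*},g_{k|l}\rangle=\varepsilon(\lambda_1\mathbf 1_{l=j}-\lambda_2/n),\qquad\langle g_{j*},g_{k*}\rangle=-\varepsilon^2\lambda_1 .$$

By (6), $\langle c,Q(1)c\rangle-n$ is a sum over paths between starred vectors that never revisit a block. To order $\varepsilon^2$ the intermediate vectors are unstarred.

Call a step of weight $a$ a switch. A path contains at most one switch, since a second would revisit a block. For the same reason, a path with a switch cannot use the term $\lambda_1\mathbf 1_{l=j}$ at either end, and a path without one can use it at one end at most. The paths with $k$ intermediate vectors therefore have total weight $\varepsilon^2n^2(\sigma_k+o(1))$ as $n\to\infty$, where $\sigma_0=-\lambda_1$ and

$$\sigma_k=(\lambda_2^2-2\lambda_1\lambda_2)\lambda^{k-1}+(k-1)a\lambda_2^2\lambda^{k-2}\qquad(k\ge1).$$

The absolute weights sum to at most $4\varepsilon^2n^2\lambda_2^{k+1}$, so the limit may be taken termwise. The coefficient of $\varepsilon^2$ in $\langle c,Q(1)c\rangle-n$, divided by $n^2$, tends to

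$$\sum_k\frac{(-1)^{k+1}\sigma_k}{(k+2)!}=\int(1-t)\Big[\lambda_2e^{-\lambda t}-a-\frac{a\lambda_2^2}{\lambda^2}\big(1-(1+\lambda t)e^{-\lambda t}\big)\Big].$$

As $\lambda\to\infty$ this tends to $1-a<0$. Choosing $\lambda$ large, then $n$ large, then $\varepsilon$ small contradicts (17). ∎

### 4.2. The Cyclic Method

**THEOREM 4.** *There is a system of identical particles on a circle, with a hard-core pair potential that is not translation invariant, for which the Metropolis method with uniform displacements gives*

$$\langle\cos\gamma\rangle(\text{cyclic})<\langle\cos\gamma\rangle(\text{shuffled cyclic}).$$

*The same inequality holds for $\langle\cos\gamma\rangle_1$, and all $P_j\ge0$.*

*Proof.* Take $n+1$ particles on $\mathbb R/\mathbb Z$ with $\delta$ uniform on $(-\frac12,\frac12)$. The Lemma gives $P_j\ge0$.

Choose four disjoint wells $V_1,\dots,V_4$, each of measure $\lambda/n$, invariant under the half turn, and bounded away from $0$ and $\frac12$. Two particles may be in wells simultaneously only if they occupy $V_1$ and $V_2$, or $V_3$ and $V_4$.

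In addition, a particle in $V_l$ excludes all others from a set $Z_l$. The sets $Z_1$ and $Z_2$ share an arc of length $3\varepsilon$ at $0$, and each contains one of two disjoint arcs of length $\varepsilon$ adjacent to $\frac12$. The sets $Z_3,Z_4$ are their images under the half turn.

Let $\psi$ be $\pm2$, $\pm1$ or $0$ according as one, two or none of the particles $j\ne i$ lie in wells. The sign is positive for $V_1,V_2$ and negative for $V_3,V_4$.

Forbidden wells contribute nothing to $\phi$, by their symmetry. Hence $|\phi|\le5\varepsilon$. As $\varepsilon\to0$, $\phi/\varepsilon$ tends to $\psi$ or $-\psi$, according to the half of the circle containing particle $i$. Also $R\le4\lambda/n+5\varepsilon$, so

$$|C_l(R)|\le25\varepsilon^2(4\lambda/n+5\varepsilon)^{l-1}.$$

Let $\varepsilon\to0$ and then $n\to\infty$. Particle $i$ lies outside the wells with probability tending to one. By (5), both cosines divided by $-\varepsilon^2$ therefore have the same limit as $\langle\psi,K\psi\rangle$, computed for the other $n$ particles with $\varepsilon=0$. For the shuffled cyclic method this quantity is $|\bar S\psi|^2$. For the cyclic method it is $\langle\psi,S(1)\psi\rangle$, because $\psi$ and $\pi$ are symmetric in the particles. It remains to show that the latter is larger.

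In the limit, the process defining $S(t)$ is as follows. Each initial occupant of a well leaves at an independent uniform time in $[0,1]$. Proposals reach each well as a Poisson process of rate $\lambda$ and are accepted when allowed. New occupants remain until time 1.

Once all wells are empty, the expected future value of $\psi$ is zero by symmetry. We may thus kill the process at that time and work with two states, single and double occupation. Their equilibrium weights are proportional to $1$ and $\lambda/2$, and $\psi=(2,1)$.

Let $k_1,k_2$ be the probabilities of being killed by time $t$ from these states. Let $s_1,s_2$ be the probabilities of being alive and single at time $t$. With $\theta=(1-2t)e^{-\lambda t}$, conditioning on the departure times gives

$$k_1=\frac{1-e^{-\lambda t}}\lambda,\qquad k_2=\frac2\lambda(t-k_1),$$

$$s_1=(1-t)e^{-\lambda t}+\int_0^t(1-e^{-\lambda s})e^{-\lambda(t-s)}ds=\theta+k_1 .$$

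Self-adjointness of $S(t)$ gives $\frac\lambda2s_2=1-k_1-s_1$. Hence

$$S(t)\psi=(1-k_1+s_1,\ 1-k_2+s_2)=\Big(1+\theta,\ \ 1+\frac2\lambda(1-t-\theta-k_1)\Big).$$

Both $\bar\theta$ and $\bar k_1$ equal $1/\lambda+O(\lambda^{-2})$. With the weights above,

$$\langle\psi,S(1)\psi\rangle=\frac\lambda2+2-\frac1\lambda+O(\lambda^{-2}),\qquad|\bar S\psi|^2=\frac\lambda2+2-\frac3{2\lambda}+O(\lambda^{-2}).$$

The first is larger when $\lambda$ is large. ∎

## 5. DISCUSSION

The two halves of (1) have different answers. With Gaussian displacements or heat-bath updates, shuffling never gives a stronger cage-effect or a smaller self-diffusion constant than random selection. This holds for every potential, density, temperature, step size and number of particles. The inequalities cannot be strict in general, since the ideal gas gives equality. On the other hand, a fixed order can give a stronger cage-effect than shuffling, even for identical particles with pair interactions. The example is artificial and does not contradict the Lennard–Jones data of [1].

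For displacements uniform in a cube, as used in [1], Theorem 1 establishes the operator form of the first inequality between Mezei's survival probabilities. The corresponding statement for successive accepted moves is not settled here for that rule. Theorem 3 shows that it cannot follow from detailed balance and the spectral bound $-0.22$ alone, but its examples use other rules and a particle of a second species. A proof or a counterexample would have to use the cubic displacement law more specifically.
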